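\documentclass[letterpaper, 10pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\Undecided}{\textsc{Undecided}}
\newcommand{\Unassigned}{\textsc{Unassigned}}
\newcommand{\Gal}{\mathsf{Gallager}}
\newcommand{\Planted}{\mathcal{G}^{\mathrm{plant}}_{n,p,3}}
\newcommand{\vote}{\operatorname{vote}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Message passing for planted 3-coloring:\\
a short proof without the core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallager's decoding algorithm has a natural version for graph coloring.
Ben-Shimon and Vilenchik analyzed it on the planted 3-colorable random
graph with $n$ vertices and edge probability $p$, where $np$ is at least a
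large constant, starting from a coloring with at most $n/120$ errors. They
showed that, with probability $1-e^{-\Omega(np)}$, it converges in
$O(\log n)$ iterations to the planted coloring of all but
$e^{-\Omega(np)}n$ vertices, and that the remaining vertices can be colored
in linear time. Their argument relies on the structure of the core of Alon
and Kahale and of the graph outside it. We give a short, self-contained
proof which uses no core. It consists of one first moment estimate, a
pigeonhole argument, and tracing a message backwards in time.
\end{abstract}

\section{Introduction and Results}

A \emph{3-coloring} of a graph $G=(V,E)$ gives each vertex one of the
colors $1,2,3$, and it is \emph{proper} if no edge has both ends of the same
color. Finding a proper 3-coloring is NP-hard even when one is known to
exist, so it is natural to study algorithms on random 3-colorable graphs.
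Alon and Kahale~\cite{AK} colored such graphs, of large constant average
degree, by computing a spectral approximation and then repairing it
locally.

\medskip

Repairing a slightly wrong coloring resembles decoding a noisy codeword.
Ben-Shimon and Vilenchik~\cite{BV} made this precise. They adapted
Gallager's message passing decoder for low density parity check
codes~\cite{Gal} to coloring, and showed that it carries out the repair.

\subsection{Our Contribution}

We give a simpler proof of the theorem of~\cite{BV}. The original proof,
which is the only one we know of, goes through the \emph{core} of the
graph. This is a set, built by repeated deletions, in which every vertex
has many neighbors of both other colors and few neighbors outside. Four
structural statements are needed: small subgraphs are sparse, the core is
large, the components outside the core have logarithmic size, and these
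components have no cycles. In~\cite{BV} their proofs are sketched or
omitted, with a reference to~\cite{AK}. The last two are the delicate ones.
One has to bound the probability that a given tree or cycle is present and
avoids the core, although the core depends on the whole graph, including
the edges of that tree or cycle.

We avoid this dependence. Call a vertex \emph{weak} for a set $S$ if its
neighbors in $S$ are numerous enough to spoil its vote, and call a small
set $S$ a \emph{trapping set} if at least half of its vertices are weak for
$S$ itself. Once the edges inside a fixed set $S$ are exposed, its vertices
are weak \emph{independently}, each with small probability. A computation
of a few lines then replaces all four structural statements.

Trapping sets come from the run of the algorithm. The vertices that err at
time $t$ or later form a set which shrinks as $t$ grows. A nonempty set
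cannot keep halving for more than $\log_2 n$ steps, and at a step where it
fails to halve it is a trapping set. The same reasoning applies to each of
its connected components. The only outside facts we use are Markov's
inequality and Cayley's formula, which says that there are $s^{s-2}$ trees
on $s$ labeled vertices.

\subsection{The Planted Graph Coloring Distribution}

The distribution $\Planted$ goes back to Ku\v{c}era~\cite{Kuc}. A set $V$ of
$n$ vertices is split at random into classes $V_1,V_2,V_3$ of size $n/3$.
Each pair of vertices from different classes becomes an edge with
probability $p=p(n)$, independently. The \emph{planted coloring}
$\varphi^*$ gives color $c$ to $V_c$. By symmetry we regard the partition as
fixed. The \emph{distance} between two colorings is the number of vertices
on which they differ.

\subsection{Our Result}

We write $\Gal(G,\varphi)$ for the algorithm of~\cite{BV}, recalled in
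Section~\ref{sec:alg}, run on $G$ from the coloring $\varphi$. Its output is
a \emph{partial} coloring, which may leave some vertices \Unassigned.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let $G$
be drawn from $\Planted$ with $np\ge C_0$. With probability at least
$1-e^{-np/50}$, for every 3-coloring $\varphi$ at distance at most $n/120$
from $\varphi^*$:
\begin{enumerate}
\item $\Gal(G,\varphi)$ converges to a partial coloring $\varphi'$ within
$2\lceil\log_2 n\rceil+2$ iterations.
\item The set $V_A=\{v:\varphi'(v)=\varphi^*(v)\}$ has at least
$(1-e^{-np/40})n$ vertices, and every other vertex is \Unassigned.
\item Given the adjacency lists of $G$, one can extend $\varphi'$ to a
proper 3-coloring of $G$ in time $O(n)$.
\end{enumerate}
\end{thm}

\begin{rem}
This is Theorem~1.1 of~\cite{BV}, for all $\varepsilon\le 1/120$ at once and
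with explicit constants. It covers the whole range $C_0/n\le p\le 1$, and
$\varphi$ may be chosen after seeing $G$. If $np>40\ln n$, item~2 gives
$V_A=V$.
\end{rem}

Several ingredients have precedents. The halving of an error set is used
in~\cite{AK,BV}, where it is applied inside the core. Counting trees to
bound the size of components also comes from~\cite{AK}. Our last step,
tracing a message backwards in a forest, is a form of the induction on
levels in~\cite{BV}. Feige, Mossel and Vilenchik~\cite{FMV} gave the
parallel analysis, also based on a core, of Warning Propagation for planted
satisfiability. Showing that errors cannot spread, by looking at the first
moment when they reach a forbidden size, is familiar from the expander
codes of Sipser and Spielman~\cite{SS}.

\medskip

Our counting is also comparable with the $\alpha$-percolation of Fawzi,
Grospellier and Leverrier~\cite{FGL}, who count connected sets in which a
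fixed fraction of the vertices are hit by random noise. Similar counting
bounds the bad components of a random formula in~\cite{GGGY}. In our
setting the exceptional vertices are defined relative to the set being
counted, so that one estimate handles both low degrees and dense subgraphs.
The name ``trapping set'' is borrowed from coding theory~\cite{Ric}, where
its definition is different.

\subsection{Structure of Paper}

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:prop}
contains the probabilistic part of the proof of Theorem~\ref{thm:main}, and
Section~\ref{sec:proof} the deterministic part. Section~\ref{sec:disc},
which is not needed for the theorem, considers how far the constant $1/120$
can be raised.

\section{Gallager's Algorithm for Colorability}\label{sec:alg}

We use the algorithm of~\cite{BV} with threshold $\tau=1$, the value for
which the theorem is proved there. In that paper a vertex sends a message
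to an incident edge, and the edge relays it unchanged to its other end. We
therefore write messages as going from vertex to vertex.

A message is either a color or \Undecided. The $\vote$ of a list of
messages is \Undecided\ if at least two of the three colors are missing
from the list. Otherwise it is a color that occurs least often in the list,
possibly zero times, with ties broken by any fixed rule. Let $N(u)$ be the
set of neighbors of $u$. For $v\in N(u)$, the message from $u$ to $v$ at
time $t$ is given by $m_0(u\to v)=\varphi(u)$ and
\begin{equation}\label{eq:update}
m_{t+1}(u\to v)=\vote\bigl(m_t(w\to u):w\in N(u)\setminus\{v\}\bigr).
\end{equation}
The algorithm \emph{converges} when an iteration changes no message. Each
vertex $u$ then outputs the vote $\varphi'(u)$ of all its incoming messages,
and is \Unassigned\ if this vote is \Undecided.

It is convenient to let the iteration run forever, which changes nothing
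after convergence, and to allow $v=u$ in the definition of $m_t(u\to v)$.
The extra message $u\to u$ is never read, and its final value is the output
$\varphi'(u)$.

\section{Properties of a Random $\Planted$ Instance}\label{sec:prop}

From now on $d=np$ and $T=\lceil\log_2 n\rceil$. We assume that $d$, and
hence $n\ge d$, is at least a large absolute constant. We write $e(S)$ for
the number of edges of $G[S]$.

\begin{defn}\label{def:trap}
A vertex $v$ is \textbf{weak} for $S\subseteq V$ if, for some color
$c\ne\varphi^*(v)$,
\[
|(N(v)\cap V_c)\setminus S|\le |N(v)\cap S|+1 .
\]
Let $W(S)$ be the set of all vertices that are weak for $S$. We call $S$ a
\textbf{trapping set} if $1\le|S|\le n/60$ and $|S\cap W(S)|\ge|S|/2$.
\end{defn}

The weakness of $v$ depends on $S$ only through $N(v)\cap S$, and it
persists when this set grows. That is,
\begin{equation}\label{eq:mono}
v\in W(S)\ \text{ and }\ N(v)\cap S\subseteq S'
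\quad\Longrightarrow\quad v\in W(S').
\end{equation}
Our main estimate says that a fixed set is unlikely to be trapping, even if
some of its edges are prescribed.

\begin{prop}\label{prop:estimate}
Fix a set $S$ of $s\le n/60$ vertices and a set $H$ of $h$ pairs of vertices
of $S$. Then
\[
\Pr[\,S\text{ is trapping and }H\subseteq E\,]\le(4p)^h q^s,
\qquad\text{where } q=8e^{-d/20}.
\]
\end{prop}

\begin{proof}
Expose $G[S]$. For $v\in S$ and $c\ne\varphi^*(v)$, the variable
$X=|(N(v)\cap V_c)\setminus S|$ is binomial with at least $n/3-s\ge0.3n$
trials, so $\Ex\,2^{-X}\le(1-p/2)^{0.3n}\le e^{-0.15d}$. Markov's inequality
for $2^{-X}$, applied to both choices of $c$, gives
\[
\Pr\bigl[v\in W(S)\bigm|G[S]\bigr]\le 4\cdot2^{|N(v)\cap S|}\,e^{-0.15d}.
\]
Given $G[S]$, these events are independent for different $v\in S$, since
each is determined by the edges from its own vertex to $V\setminus S$.
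Multiply the bounds over a subset of $S$ of size at least $s/2$, and sum
over the at most $2^s$ such subsets. As $\sum_{v\in S}|N(v)\cap S|=2e(S)$,
we get
\[
\Pr\bigl[S\text{ is trapping}\bigm|G[S]\bigr]
\le 8^s\,4^{e(S)}\,e^{-0.075ds}.
\]
Finally, the edges inside $S$ are independent and $ps\le d/60$, so
\[
\Ex\bigl[\mathbf{1}_{H\subseteq E}\,4^{e(S)}\bigr]
\le(4p)^h(1+3p)^{s^2/2}\le(4p)^h e^{0.025ds}.\qedhere
\]
\end{proof}

We now sum over $S$ and $H$. Item~(c) below is needed only for the running
time in item~3 of the theorem.

\begin{prop}\label{prop:typical}
With probability at least $1-e^{-d/50}$:
\begin{enumerate}
\item[(a)] every trapping set has at most $e^{-d/40}n$ vertices;
\item[(b)] if $S$ is a trapping set and $G[S]$ is connected, then $G[S]$ is
a tree with at most $T$ vertices;
\item[(c)] $\sum_{v\in S}\deg(v)\le 2d|S|+n$ for every $S\subseteq V$.
\end{enumerate}
\end{prop}

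\begin{proof}
Put $r=8e\cdot e^{-d/40}$. Since $d$ is large, $4edq\le r\le1/2$.

(a) Take $H=\emptyset$ in Proposition~\ref{prop:estimate}. For
$s>e^{-d/40}n$, the expected number of trapping sets of size $s$ is at most
$\binom ns q^s\le(enq/s)^s\le r^s$. Thus (a) fails with probability at most
$\sum_{s\ge1}r^s\le2r$.

(b) If a set $S$ of size $s$ violates (b), then $G[S]$ contains a graph $H$
which is either a spanning tree plus one edge ($h=s$), or a spanning tree
with $s>T$ ($h=s-1$). By Cayley's formula there are at most $s^s$ candidates
of either kind on a given $S$. For given $s$ and $h$, the expected number of
such pairs $(S,H)$ is therefore at most
\[
\binom ns s^s(4p)^hq^s\le(4edq)^s(4p)^{h-s}\le r^s n^{s-h}.
\]
Since $nr^T\le1$, (b) fails with probability at most
$\sum_{s\ge1}r^s+n\sum_{s>T}r^s\le4r$.

(c) We have $\deg(v)\le2d+2^{\deg(v)-2d}$ and
$\Ex\,2^{\deg(v)-2d}=(1+p)^{2n/3}4^{-d}\le e^{-d/2}$. By Markov's
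inequality, $\sum_{v\in V}2^{\deg(v)-2d}\le n$ except with probability at
most $e^{-d/2}$.

The total failure probability is at most $6r+e^{-d/2}\le e^{-d/50}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix a graph $G$ with properties (a)--(c), and any $\varphi$ at distance at
most $n/120$ from $\varphi^*$. No more randomness is involved. We first
locate the vertices that still err after $T$ iterations, and then show that
$T$ more iterations settle all messages.

Let $F_t$ be the set of vertices $u$ that \emph{err} at time $t$, meaning
that $m_t(u\to v)\ne\varphi^*(u)$ for some $v\in N(u)\cup\{u\}$. Sending
\Undecided\ counts as erring. Thus $|F_0|\le n/120$. Put
\[
U_t=\bigcup_{i\ge t}F_i,\qquad\text{so that}\qquad
U_0\supseteq U_1\supseteq U_2\supseteq\cdots.
\]
Suppose that $u\notin W(F_t)$, and consider the list in~\eqref{eq:update}.
The color $\varphi^*(u)$ can only come from an erring neighbor, so it occurs
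at most $|N(u)\cap F_t|$ times. Each other color $c$ occurs at least
$|(N(u)\cap V_c)\setminus F_t|-1>|N(u)\cap F_t|$ times. So the vote is
$\varphi^*(u)$, and $u\notin F_{t+1}$. Together with~\eqref{eq:mono}, this
gives
\begin{equation}\label{eq:step}
F_{t+1}\subseteq W(F_t)\qquad\text{and}\qquad U_{t+1}\subseteq W(U_t).
\end{equation}

\begin{prop}\label{prop:forest}
We have $|U_T|\le e^{-d/40}n$, and every component of $G[U_T]$ is a tree
with at most $T$ vertices.
\end{prop}

\begin{proof}
First we show that $|U_0|\le n/60$. If not, order the vertices of $U_0$ by
the time of their first error, and let $S$ consist of the first
$2\lfloor n/120\rfloor$ of them. If $u\in S\setminus F_0$ first errs at time
$t+1$, then $F_t\subseteq S$, and so $u\in W(F_t)\subseteq W(S)$. Since
$|F_0|\le|S|/2$, the set $S$ is trapping. Its size contradicts~(a).

Now consider any chain
\begin{equation}\label{eq:chain}
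U_0\supseteq Y_0\supseteq Y_1\supseteq\dots\supseteq Y_T\ne\emptyset
\quad\text{with}\quad Y_{t+1}\subseteq W(Y_t)\text{ for all }t<T.
\end{equation}
As $|Y_0|\le 2^T$, there is a $t<T$ with $|Y_{t+1}|\ge|Y_t|/2$. This $Y_t$
is a trapping set, and it contains $Y_T$.

We may assume that $U_T\ne\emptyset$. By~\eqref{eq:step} we can take
$Y_t=U_t$, and then (a) gives $|U_T|\le e^{-d/40}n$. Next let $C$ be a
component of $G[U_T]$, and take for $Y_t$ the vertex set of the component of
$G[U_t]$ that contains $C$. A vertex of $Y_{t+1}$ is weak for $U_t$, and all
its neighbors in $U_t$ lie in $Y_t$, so by~\eqref{eq:mono} it is weak for
$Y_t$. Hence \eqref{eq:chain} holds, and $C$ lies in a connected trapping
set. By~(b), $C$ is a tree with at most $T$ vertices.
\end{proof}

Call the message $u\to v$, where $v\in N(u)\cup\{u\}$, \emph{settled} at
time $t$ if
\[
m_{t+1}(u\to v)=m_t(u\to v)\in\{\varphi^*(u),\Undecided\}.
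\]

\begin{prop}\label{prop:settled}
Every message is settled at time $2T$.
\end{prop}

\begin{proof}
Suppose that all the messages $w\to u$ with $w\in N(u)\setminus\{v\}$ are
settled at time $t-1$. Then $m_t(u\to v)$ and $m_{t+1}(u\to v)$ are votes of
the same list. The color $\varphi^*(u)$ is missing from this list, so its
vote is $\varphi^*(u)$ or \Undecided. Hence $u\to v$ is settled at time $t$.

Now suppose that a message sent by $u_0$ is unsettled at time $2T$. Applying
the last paragraph $T$ times, we find a walk $u_0,u_1,\dots,u_T$ with
$u_{i+1}\ne u_{i-1}$, in which $u_i\to u_{i-1}$ is unsettled at time $2T-i$.
The sender of a message that is unsettled at time $t$ errs at time $t$ or
$t+1$, so the walk lies in $U_T$. A walk in a forest that never backtracks
is a path. Thus a component of $G[U_T]$ has at least $T+1$ vertices,
contrary to Proposition~\ref{prop:forest}.
\end{proof}

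By Proposition~\ref{prop:settled} the messages are constant from time $2T$
on. Allowing one iteration for the edges to relay them and one to observe
that nothing changes, we obtain item~1.

The output $\varphi'(u)=m_{2T}(u\to u)$ is $\varphi^*(u)$ or \Undecided, and
it is $\varphi^*(u)$ whenever $u\notin U_T$. So $V\setminus V_A\subseteq
U_T$, and item~2 follows from Proposition~\ref{prop:forest}.

For item~3, by (c) the degrees of the \Unassigned\ vertices sum to at most
$2de^{-d/40}n+n\le2n$. In time $O(n)$ we can therefore build the forest
$G[V\setminus V_A]$, and list for each of its vertices the colors not used
by its neighbors in $V_A$. Root each tree. Going up from the leaves, keep a
color in the list of a vertex only if every child has some other color left
in its own list. The planted colors are never deleted, so no list becomes
empty. Going down from the roots, give each vertex a color from its list
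that differs from the color of its parent. This extends $\varphi'$ to a
proper coloring in time $O(n)$, and Theorem~\ref{thm:main} is proved. \qed

\section{Discussion}\label{sec:disc}

The authors of~\cite{BV} ask how far from $\varphi^*$ the algorithm may be
started, and leave a gap between $n/120$ and $2n/3$.
Section~\ref{sec:proof} uses nothing about the initial messages except that
$|F_0|\le n/120$, so it can equally be applied from time~$1$. This gives the
worst-case radius $(1/6+o(1))n$ when $np/\log n\to\infty$, and the lower
bound needs only a large constant degree.

\begin{prop}\label{prop:radius}
Let $G$ be drawn from $\Planted$.
\begin{enumerate}
\item[(i)] Fix $0<\varepsilon<1/6$ and let $np\ge C(\varepsilon)$, a large
constant. Then Theorem~\ref{thm:main} holds with $\varepsilon n$ in place of
$n/120$, with one more iteration, and with probability at least
$1-2e^{-np/50}$.
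\item[(ii)] Fix $1/6<\varepsilon<1/3$ and let $np\ge C(\varepsilon)\ln n$.
There is a coloring $\varphi$ at distance at most $\varepsilon n$ from
$\varphi^*$ such that, with probability $1-o(1)$, $\Gal(G,\varphi)$ leaves
every vertex \Unassigned.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Since $F_1\subseteq W(F_0)$, it suffices to show that, with probability
at least $1-e^{-d}$, every set $S$ with $|S|\le\varepsilon n$ has
$|W(S)|\le n/120$. If this fails for $S$, there are a set $A$ with
$|A|>n/120$ and colors $c(v)\ne\varphi^*(v)$, $v\in A$, such that
\[
Z=\sum_{v\in A}\Bigl(|N(v)\cap S|-|(N(v)\cap V_{c(v)})\setminus S|\Bigr)
\ge-n .
\]
For fixed $(S,A,c)$, the variable $Z$ is a linear combination of at most
$n^2/2$ independent edge indicators, with coefficients in $[-2,2]$. Also
$\Ex Z\le-\delta dn$, where $\delta=(1/3-2\varepsilon)/120$. Put
$\lambda=\delta/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
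\[
\Ex\,e^{\lambda Z}\le\exp(\lambda\,\Ex Z+2\lambda^2dn)
\le e^{-\delta^2dn/8}.
\]
Hence $\Pr[Z\ge-n]\le e^{n-\delta^2dn/8}$. There are at most $6^n$ triples
$(S,A,c)$, so for large $d$ the total probability is at most
$e^{-n}\le e^{-d}$.

(ii) Obtain $\varphi$ from $\varphi^*$ by giving color $1$ to a fixed set
$R\subset V_2$ of $\lfloor\varepsilon n\rfloor$ vertices. By the Chernoff
bound and a union bound over the vertices, the following holds with
probability $1-o(1)$. Every vertex has at least two neighbors in each of the
sets $V_1$, $R$, $V_2\setminus R$, $V_3$ that lies outside its own class,
and every vertex of $V_1$ has at least two more neighbors in each of $R$ and
$V_3$ than in $V_2\setminus R$. Then the classes $(V_1,V_2,V_3)$ send
$(2,2,3)$ at time~$1$ and $(1,1,\Undecided)$ at time~$2$. From time~$3$ on,
all messages are \Undecided.
\end{proof}

We have not determined whether $1/6$ is also the limiting worst-case radius
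when $np$ is a large constant. In that range some vertices have atypical
neighborhoods, and the argument for~(ii) does not apply as it stands.

\begin{thebibliography}{9}

\bibitem{AK}
N.~Alon and N.~Kahale.
A spectral technique for coloring random 3-colorable graphs.
\emph{SIAM J. Comput.}, 26(6):1733--1748, 1997.

\bibitem{BV}
S.~Ben-Shimon and D.~Vilenchik.
Message passing for the coloring problem: Gallager meets Alon and Kahale.
In \emph{2007 Conference on Analysis of Algorithms (AofA 07)}, DMTCS
Proceedings vol.~AH, 2007. arXiv:0710.3928.

\bibitem{FGL}
O.~Fawzi, A.~Grospellier and A.~Leverrier.
Efficient decoding of random errors for quantum expander codes.
arXiv:1711.08351, 2017.

\bibitem{FMV}
U.~Feige, E.~Mossel and D.~Vilenchik.
Complete convergence of message passing algorithms for some satisfiability
problems.
\emph{Theory of Computing}, 9(19):617--651, 2013.

\bibitem{GGGY}
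A.~Galanis, L.~A. Goldberg, H.~Guo and K.~Yang.
Counting solutions to random CNF formulas.
arXiv:1911.07020, 2019.

\bibitem{Gal}
R.~G. Gallager.
Low-density parity-check codes.
\emph{IRE Trans. Inform. Theory}, IT-8:21--28, 1962.

\bibitem{Kuc}
L.~Ku\v{c}era.
Expected behavior of graph coloring algorithms.
In \emph{Fundamentals of Computation Theory}, Lecture Notes in Computer
Science 56, pages 447--451. Springer, 1977.

\bibitem{Ric}
T.~Richardson.
Error floors of LDPC codes.
In \emph{Proc. 41st Allerton Conference on Communication, Control, and
Computing}, 2003.

\bibitem{SS}
M.~Sipser and D.~A. Spielman.
Expander codes.
\emph{IEEE Trans. Inform. Theory}, 42(6):1710--1722, 1996.

\end{thebibliography}

\end{document}
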